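# Tensor-train envelopes for polynomial-time state and parameter learning in state-space models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when filtering, smoothing and parameter estimation in high-dimensional state-space models are possible in polynomial time. Tensor-train (TT) methods usually presuppose an accurate low-rank approximation of the posterior. We show that a crude upper bound suffices. Suppose that the square root of each exact posterior lies, up to a small defect, below some unknown TT of rank $r$ and squared norm $M$. We give a sequential algorithm that samples the joint posterior of the parameter and the whole state path, and estimates the evidence. Its cost is polynomial in $r$, $M$, the dimension, the basis size, the horizon, the inverse tolerance and a one-step likelihood bound. Averaged over the data, its total variation error is at most the tolerance plus the sum of the defects. No mixing, smoothness or log-concavity is assumed. As an application, we obtain polynomial-time inference for noisily observed individual-based models with dense interactions of any fixed strength. We also give a model with rank-one envelopes on which recursive optimal TT truncation fails even at exponential rank, and lower bounds on the dependence on $r$, $M$ and the likelihood bound.

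## 1 Introduction

A state-space model describes a hidden Markov process $X_t$, observations $Y_t$ and a static parameter $\theta$ through a prior $p(\theta,x_0)$ and the densities

$$
X_t\sim f(\cdot\mid X_{t-1},\theta),\qquad Y_t\sim g(\cdot\mid X_t,\theta). \tag{1}
$$

These densities are often cheap to evaluate. The posterior is not, because each update integrates over the previous state.

**Example 1 (Individual-based epidemics).** Each of $m$ individuals is susceptible or infected. Individual $i$ changes status with a probability that depends on its own status and on the infection pressure $m^{-1}\sum_j c_{ij}x_j$. In each period, every individual takes an imperfect test. The task is to infer the parameters and all infection histories. There are $2^m$ states, and every pair of individuals may interact.

### 1.1 Sequential learning problems

Given $y_{1:t}$, four distributions are of interest:

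- **Filtering:** the posterior of $X_t$.
- **Parameter estimation:** the posterior of $\theta$.
- **Path estimation:** the posterior of $X_{0:t}$.
- **Smoothing:** the posterior of $X_k$ for $k<t$.

All four are marginals of $p(\theta,x_{0:t}\mid y_{1:t})$. We therefore seek a sampler for this joint law with small total variation error, together with an estimate of the evidence $p(y_{1:t})$.

### 1.2 Related work and contributions

Standard particle filters can need exponentially many particles in the dimension (Snyder et al., 2008), and parameter methods built on them (Chopin et al., 2013) inherit this difficulty. Localization controls the errors of local marginals when interactions are local and weak (Rebeschini and van Handel, 2015; Rimella and Whiteley, 2022).

Zhao and Cui (2024) treat the four problems by recursive function approximation. Building on Cui and Dolgov (2022), they approximate the square root of $p(x_t,\theta,x_{t-1}\mid y_{1:t})$ by a TT, integrate out $x_{t-1}$, and correct the result by backward importance sampling. Their analysis assumes that the algorithm's own iterates are compressed accurately, and the resulting error bound can grow exponentially in $t$. Wang and Gorodetsky (2025) bound the error of general approximate recursions, again in terms of assumed local errors. Cantelobre et al. (2024) control error propagation under mixing, and Meng et al. (2026) analyze TT filters for diffusions at a prescribed truncation accuracy. For evolution equations, Bachmayr et al. (2025, 2026) compare computed ranks with those needed to approximate the exact solution.

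We prove a guarantee whose structural hypothesis concerns only the exact posterior. Let $\delta_t$ measure how far the square root of the posterior at step $t$ protrudes above the best TT of rank $r$ and squared norm $M$ (Definition 1). Theorem 7 gives, in polynomial time,

$$
\mathbb E\,d_{\rm TV}(\text{computed path law},\ \text{exact path posterior})\le\sum_{s\le t}\mathbb E\,\delta_s+\beta+\varepsilon .
$$

Here $\varepsilon$ is the tolerance and $\beta$ is the probability of an unusually surprising observation. The envelopes are unknown to the algorithm, and they may overshoot by a polynomial factor at every step. We know of no earlier polynomial-time guarantee for general state-space models under this hypothesis, or under the stronger hypothesis that the exact square roots have accurate TT approximations. Theorem 9 verifies the hypothesis for models such as Example 1, without a weak-coupling condition. Earlier work on such models develops tailored proposals (Ju et al., 2021) and product approximations (Rimella and Whiteley, 2025).

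The algorithm uses its TTs only to steer a backward simulation of the exact recursion, and it fits the next TT to that simulation. An overshoot then costs time but is not passed on as bias. The main difficulty is the mass that the TTs miss. Removing this mass can destroy low rank, so an ordinary approximation bound would multiply the error at every step. Domination survives the removal of mass, which is why the losses only add.

Several ingredients come from earlier work.

- Guided branching is a form of splitting (Aldous and Vazirani, 1994). That crude guides can support accurate sampling goes back to Sinclair and Jerrum (1989), and Rohatgi et al. (2025) allow average-case errors in a given guide.
- Learned guides appear in Guarniero et al. (2017), Heng et al. (2020) and Procope-Mamert et al. (2026).
- Our TT fit adapts TT-SVD (Oseledets, 2011) and its agnostic analysis in quantum tomography (Cramer et al., 2010; Bakshi et al., 2024). It uses overlap estimators like those of Van den Nest (2011).
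- Repeating a weak fit on what remains is boosting (Schapire, 1990). See Arunachalam and Dutt (2026) for related work on quantum states.
- Boyen and Koller (1998) also use the fact that Bayes' rule does not amplify errors on average.

### 1.3 Outline

Section 2 introduces the recursion and the envelopes. Section 3 presents the algorithms, and Section 4 proves the main theorem. Section 5 gives the application, a comparison with recursive truncation, and lower bounds.

### 1.4 Notation

Each coordinate lies in an interval or a finite set, and densities refer to product measures. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $\|\cdot\|_1$ for the $L^1$ norm, and $a_+=\max(a,0)$. Total variation is $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

We work in real arithmetic. Model evaluations, model draws and basis evaluations have unit cost, as do draws from univariate densities that are quadratic in the basis. Symmetric eigenproblems have polynomial cost. The random numbers used by the algorithms are independent of the model.

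## 2 Posterior recursion and TT envelopes

### 2.1 Recursive form of the model

We use a description that allows one period to be split into several steps. Let $z_0$ be empty. At step $t=1,\dots,T$:

1. A new block $\xi_t$ is drawn from $f_t(\cdot\mid z_{t-1})$, and $w_t=(z_{t-1},\xi_t)$.
2. An observation $Y_t$ is drawn from $g_t(\cdot\mid w_t)$.
3. The coordinates of $w_t$ are divided into a retained block $z_t$ and a discarded block $v_t$.

Blocks may be empty, and a step without an observation has $g_t=1$. Each $w_t$ has at most $n$ coordinates. The *path* is $(\xi_1,\dots,\xi_t)$, or equivalently $(z_t,v_t,\dots,v_1)$. Model (1) is the case $z_t=(x_t,\theta)$ and $v_t=x_{t-1}$, with $(\theta,x_0)$ included in $\xi_1$.

**Assumption 1.** We can draw from $f_t$ and evaluate $f_t$ and $g_t$. We can also evaluate a bound $C_t(y)\in(0,\infty)$ with $\sup_w g_t(y\mid w)\le C_t(y)$.

A bar denotes integration over $v_t$. Starting from $\bar\pi_0=Z_0=1$, define

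$$
h_t(w_t)=\frac{f_t(\xi_t\mid z_{t-1})\,g_t(y_t\mid w_t)}{C_t(y_t)},\qquad
\pi_t=h_t\bar\pi_{t-1},\qquad Z_t=\|\pi_t\|_1,\qquad p_t=\frac{\pi_t}{Z_t}. \tag{2}
$$

Then $p_t$ is the posterior of $w_t$. The path posterior $P_t$ has density $Z_t^{-1}\prod_{s\le t}h_s$, and the evidence is $Z_t\prod_{s\le t}C_s(y_s)$. For $B\ge1$, put

$$
D_t=\{Z_s\ge Z_{s-1}/B\text{ for all }s\le t\},\qquad \beta(B)=1-\mathbb P(D_T).
$$

Note that $Z_s/Z_{s-1}=p(y_s\mid y_{1:s-1})/C_s(y_s)$. For observations in a finite set $\mathcal O$, taking $C_t=1$ gives $\beta(B)\le T|\mathcal O|/B$. For real observations with $g_t\le C$ and $\mathbb E|Y_t|\le a$, splitting at $|Y_t|=u$ gives

$$
\beta(B)\le T\inf_{u>0}(a/u+2uC/B)=T\sqrt{8aC/B}.
$$

Conditionally independent components of an observation vector can be assimilated in separate steps.

### 2.2 TT envelopes

Fix an order of the coordinates of $w_t$. For coordinate $k$, fix an orthonormal family of at most $\ell$ functions, with span $E_k$. Let $\mathcal T_r$ be the set of real functions

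$$
\psi(w)=\Psi_1(w^1)\Psi_2(w^2)\cdots\Psi_n(w^n),
$$

where $\Psi_k$ is a matrix with entries in $E_k$ and at most $r$ rows and columns. Viewed as a kernel between the first $k$ coordinates and the rest, $\psi$ has rank at most $r$. Hence, for any $a\in L^2$ viewed as a kernel across the same cut,

$$
|\langle a,\psi\rangle|\le\sqrt r\,\|a\|_{\rm op}\|\psi\|. \tag{3}
$$

We write $\|a\|_{(r)}=\sup\{\langle a,\psi\rangle:\psi\in\mathcal T_r,\ \|\psi\|\le1\}$.

The square of a TT has cores $\Psi_k\otimes\Psi_k$. A sum of squared TTs can therefore be integrated over any set of coordinates, conditioned and sampled in polynomial time.

**Definition 1.** The *envelope defect* of a density $p$ is

$$
\delta(p;r,M)=\inf\Big\{\int\sqrt p\,(\sqrt p-\psi)_+\ :\ \psi\in\mathcal T_r,\ \|\psi\|^2\le M\Big\}.
$$

When $\psi\ge0$, the integral is at most the $p$-probability of $\{p>\psi^2\}$.

**Proposition 2.** *Let $p$ and $\tilde p$ be densities.*

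1. *For every $\phi\in\mathcal T_r$, we have $\delta(p;r,4)\le\|\sqrt p-\phi\|^2$.*
2. *If $p\le A\tilde p$, then $\delta(p;r,AM)\le A\,\delta(\tilde p;r,M)$.*
3. *If $\sqrt{\tilde p}\in\mathcal T_r$ and $\int p^2/\tilde p\le A$, then $\delta(p;r,M)\le A/M$.*

*Proof.* For the first claim, replace $\phi$ by its best scalar multiple, so that $\|\phi\|\le1$. Take $\psi=2\phi$ and use $p-2\phi\sqrt p\le(\sqrt p-\phi)^2$. For the second, multiply an envelope of $\tilde p$ by $\sqrt A$. For the third, take $\psi=\sqrt{M\tilde p}$ and apply Markov's inequality. ∎

The second claim allows multiplication by an arbitrary function bounded above and below, however rough or nonlocal. The third covers every posterior that has a usable importance proposal with a low-rank square root.

## 3 Branching, covering and sequential learning

At step $t$ we construct a *guide* $G_t(w_t)$, which is a sum of squared TTs. We set $G_0=\bar G_0=1$. The integers $N,R,J$ are specified in Section 4.3.

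### 3.1 Backward branching

**Algorithm 1: Branching from level $t$.** The input is a law $\rho$ of $z_t$ that is concentrated on $\{\bar G_t>0\}$.

**(a) Roots.** Draw $N^2$ independent particles of level $t$ from $\rho$.

**(b) Branching.** For $s=t,\dots,1$, each particle $z_s$ draws $N$ independent candidates $v_s$ from $G_s(z_s,\cdot)/\bar G_s(z_s)$. A candidate determines $w_s$, and hence $z_{s-1}$. Independently, it becomes a particle of level $s-1$ with probability

$$
\min\Big\{1,\ \frac{h_s(w_s)\bar G_{s-1}(z_{s-1})}{N\,G_s(w_s)}\Big\}.
$$

**(c) Output.** If the total number of particles ever exceeds $N^3$, abort and discard them all. Return $\hat\mu$, the number of level-zero particles divided by $N^2$, and their ancestral lines. Each line is a complete path.

### 3.2 Weak TT fitting

The next algorithm extracts the part of a function that is visible to low-rank tests. Its input is a density $q$ that can be sampled and evaluated, and a random oracle $U$ satisfying

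$$
0\le U(w)\le\sqrt{S\,q(w)} \tag{4}
$$

for some constant $S$. Oracle calls are independent, and we put $u(w)=\mathbb E\,U(w)$.

**Algorithm 2: Monte Carlo TT projection.** Let $V_0=\mathbb R$ and $N_0=R^4\ell^2$. For $k=1,\dots,n$, let $\mathbf b$ be the vector of $D\le R\ell$ orthonormal basis functions of $V_{k-1}\otimes E_k$.

**(a) Gram matrix, for $k<n$.** Draw $(\alpha,\zeta)\sim q$, where $\alpha$ collects the first $k$ coordinates. Independently draw $\alpha'\sim|\mathbf b|^2/D$. Let $\hat\Gamma_k$ be the symmetrized average of $N_0$ independent copies of

$$
\frac{D\,U(\alpha,\zeta)\,U(\alpha',\zeta)}{q(\alpha,\zeta)\,|\mathbf b(\alpha')|^2}\ \mathbf b(\alpha)\mathbf b(\alpha')^\top. \tag{5}
$$

**(b) Truncation, for $k<n$.** Let $V_k$ be spanned by the functions corresponding to the $\min(R,D)$ leading eigenvectors of $\hat\Gamma_k$.

**(c) Coefficients, for $k=n$.** Let $\hat{\mathbf c}$ be the average of $N_0$ independent copies of $U(w)\mathbf b(w)/q(w)$ with $w\sim q$. Return $\phi=\hat{\mathbf c}^\top\mathbf b\in\mathcal T_R$.

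### 3.3 Sequential algorithm

**Algorithm 3: Sequential learning with envelopes.** After receiving $y_t$, do the following.

**(a) Corrected evaluation.** Put $S=\|G_{t-1}\|_1$ and $q=f_t\bar G_{t-1}/S$. Define the random oracle

$$
\hat\pi(w_t)=h_t(w_t)\,\bar G_{t-1}(z_{t-1})\min(1,\hat\mu). \tag{6}
$$

Each call obtains $\hat\mu$ from a fresh run of Algorithm 1 at level $t-1$, with all roots at $z_{t-1}$. Where $\bar G_{t-1}=0$, set $\hat\pi=0$.

**(b) Covering.** Set $F_0=0$. For $j=1,\dots,J$, run Algorithm 2 with

$$
U_j=\sqrt{\hat\pi}\ \mathbf 1\{\hat\pi>F_{j-1}\},
$$

using one value of $\hat\pi$ per call. Denote the result by $\phi_j$ and set $F_j=F_{j-1}+\phi_j^2$. Finally, set $G_t=2F_J$.

**(c) Sampling.** Run Algorithm 1 at level $t$ with $\rho=\bar G_t/\|G_t\|_1$. Return $\hat Z_t=\|G_t\|_1\hat\mu$ and a uniformly chosen line. If there is no line, return an arbitrary path.

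If a guide vanishes identically, we set all later guides and the corresponding $\hat Z_t$ to zero. Step (c) can be repeated to obtain further samples.

## 4 Error analysis

### 4.1 Error decomposition and propagation

We track the part of the posterior that the guides have covered at every step so far. Set $\bar\pi'_0=1$ and

$$
\pi^\circ_t=h_t\bar\pi'_{t-1},\qquad
A_t=\{\pi^\circ_t\le G_t\}\cap\{h_t\bar G_{t-1}\le NG_t\},\qquad
\pi'_t=\mathbf 1_{A_t}\pi^\circ_t. \tag{7}
$$

These objects are used only in the analysis. They satisfy $\pi'_t\le\pi^\circ_t\le\pi_t$ and $\pi'_t\le G_t$.

Define the linear operators $K_ta=\int h_t\,a\,\mathrm dv_t$ and $K_{j,t}=K_t\cdots K_{j+1}$, where $K_{t,t}$ is the identity. The mass lost at step $t$ has marginal $\lambda_t=\bar\pi^\circ_t-\bar\pi'_t$. With $Z'_t=\|\pi'_t\|_1$, linearity gives

$$
Z_t-Z'_t=\sum_{s\le t}\|K_{s,t}\lambda_s\|_1. \tag{8}
$$

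Let $\mathcal F_t$ be generated by $Y_{1:t}$ and $G_1,\dots,G_t$.

**Lemma 3.** *If $a\ge0$ is an $\mathcal F_j$-measurable function of $z_j$ and $t\ge j$, then*

$$
\mathbb E\big[\|K_{j,t}a\|_1/Z_t\mid\mathcal F_j\big]\le\|a\|_1/Z_j .
$$

*Proof.* Given $\mathcal F_j$, the data $y_{j+1:t}$ have density $(Z_t/Z_j)\prod_{s=j+1}^tC_s(y_s)$. The left side is therefore at most $Z_j^{-1}\int a\prod_{s=j+1}^tf_sg_s$, where the integral runs over $z_j$, $\xi_{j+1:t}$ and $y_{j+1:t}$. Integrating in reverse order leaves $\|a\|_1/Z_j$. ∎

Put $H_t=\sum_{j=0}^tK_{j,t}\bar G_j$ and $c=2\sqrt{T+1}/N$.

**Proposition 4.** *Fix the data and the guides, and run Algorithm 1 from level $t$.*

1. *The mean counting measure of the returned lines is at most*
$$
N^2\rho(\mathrm dz_t)\,\bar G_t(z_t)^{-1}\prod_{s\le t}h_s\ \mathrm dv_{1:t}.
$$
*In particular, $\mathbb E\hat\mu\le\int(\bar\pi_t/\bar G_t)\,\mathrm d\rho$.*
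2. *The number $\mu=\int(\bar\pi'_t/\bar G_t)\,\mathrm d\rho$ is at most one, and*
$$
\mathbb E(\mu-\hat\mu)_+\le c\int(H_t/\bar G_t)\,\mathrm d\rho .
$$

*Proof.* Consider the process without the abort rule. The children of a particle $z_s$ have intensity

$$
\frac{\min\{NG_s,\ h_s\bar G_{s-1}\}}{\bar G_s}\,\mathrm dv_s\ \le\ \frac{h_s\bar G_{s-1}}{\bar G_s}\,\mathrm dv_s,
$$

with equality on $A_s$. The guides telescope along a line, which proves the first claim. The same calculation, stopped at each level, bounds the expected total number of particles by $N^2\int(H_t/\bar G_t)\,\mathrm d\rho$. Thus

$$
\mathbb P(\text{abort})\le N^{-1}\int(H_t/\bar G_t)\,\mathrm d\rho .
$$

For a particle $z_s$, let $W_s$ count its level-zero descendants whose lines satisfy $w_j\in A_j$ for all $j\le s$. Induction using (7) gives

$$
\mathbb EW_s=\mu_s(z_s):=\bar\pi'_s(z_s)/\bar G_s(z_s)\le1 .
$$

We claim that $\mathbb E[W_s(W_s-1)]\le s\mu_s$. This holds for $W_0=1$. In general, $W_s$ is a sum of $N$ independent and identically distributed contributions. By induction, ordered pairs within one contribution add at most $(s-1)\mu_s$ in total. Pairs from different contributions add at most $\mu_s^2\le\mu_s$. This proves the claim, and so $\mathbb EW_t^2\le t+1$.

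Let $\tilde\mu$ be the average of $W_t$ over the roots. It has mean $\mu$ and standard deviation at most $\sqrt{t+1}/N$. Unless the run aborts, $\hat\mu\ge\tilde\mu$. Therefore

$$
\mathbb E(\mu-\hat\mu)_+\le\sqrt{t+1}/N+\mathbb P(\text{abort}).
$$

The second claim follows because $H_t\ge\bar G_t$. ∎

Apply Proposition 4 with a point mass as the root law. Conditionally on $\mathcal F_{t-1}$ and $Y_t$, the oracle (6) satisfies

$$
0\le\hat\pi\le Sq,\qquad \mathbb E\hat\pi\le\pi_t,\qquad
\int\mathbb E(\pi^\circ_t-\hat\pi)_+\le c\,\|K_tH_{t-1}\|_1. \tag{9}
$$

Capping $\hat\mu$ at one does not affect the last bound, since $\mu\le1$.

### 4.2 Error analysis for the covering step

**Proposition 5.** *Let $\tau>0$ and $R\ge3rn^2/\tau$. Under (4), the output of Algorithm 2 satisfies*

$$
\mathbb E\langle u,\phi\rangle\ge\tfrac12\|u\|_{(r)}^2-\tau S,\qquad
\mathbb E\|\phi\|^2\le\|u\|^2+\tau S .
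$$

*Proof.* Condition on $V_{k-1}$. Since the two oracle calls are independent, (5) has mean

$$
\Gamma_k=\int\mathbf m(\zeta)\mathbf m(\zeta)^\top\mathrm d\zeta,\qquad
\mathbf m(\zeta)=\int\mathbf b(\alpha)u(\alpha,\zeta)\,\mathrm d\alpha .
$$

This matrix is positive semidefinite, with trace at most $\|u\|^2\le S$. By (4), the expected squared Frobenius norm of (5) is at most

$$
S^2D\int|\mathbf b(\alpha)|^2q(\alpha',\zeta)\,\mathrm d\alpha\,\mathrm d\alpha'\,\mathrm d\zeta=S^2D^2 .
$$

Hence $\Delta_k=\|\hat\Gamma_k-\Gamma_k\|_{\rm op}$ has mean at most $SD/\sqrt{N_0}\le S/R$.

Let $\Pi_k$ and $\Pi_k'$ be the orthogonal projections onto $V_k$ and $V_{k-1}\otimes E_k$, acting on the first $k$ coordinates. The squared operator norm of $(\Pi'_k-\Pi_k)u$ across cut $k$ is the largest eigenvalue of $\Gamma_k$ compressed to the discarded space. By Weyl's inequality, it is at most $S/R+2\Delta_k$.

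Let $\psi\in\mathcal T_r$. It lies in $E_k$ as a function of coordinate $k$, so $\langle\Pi_{k-1}u,\psi\rangle=\langle\Pi'_ku,\psi\rangle$. Telescoping gives

$$
\langle u,\psi\rangle=\langle\Pi'_nu,\psi\rangle+\sum_{k<n}\langle(\Pi'_k-\Pi_k)u,\psi\rangle .
$$

By (3) and the Cauchy–Schwarz inequality,

$$
\|u\|_{(r)}^2\le2\|\Pi'_nu\|^2+2rn\sum_{k<n}(S/R+2\Delta_k).
$$

The last term has mean at most $2\tau S$. Given the subspaces, $\phi$ is an unbiased estimator of $\Pi'_nu$, with mean squared error at most $SD/N_0\le\tau S$. In particular, $\mathbb E\langle u,\phi\rangle=\mathbb E\|\Pi'_nu\|^2$. Both claims follow. ∎

The next proposition is the reason that errors do not multiply. Its bound does not involve the mass of $\pi-\pi^\circ$, which has already been lost.

**Proposition 6.** *Let $\pi=Zp$ for a density $p$, and let $0\le\pi^\circ\le\pi$. Suppose that $0\le\hat\pi\le Sq$ and $\mathbb E\hat\pi\le\pi$. If $R\ge3rn^2/\tau$, the output $G$ of step (b) of Algorithm 3 satisfies*

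$$
\mathbb E\|G\|_1\le2J(Z+\tau S) \tag{10}
$$

*and*

$$
\frac1Z\,\mathbb E\int\pi^\circ\mathbf 1\{\pi^\circ>G\}
\le\delta(p;r,M)+\sqrt{M\Big(\frac4{\sqrt J}+\frac{3\tau S}Z\Big)}+\frac2Z\int\mathbb E(\pi^\circ-\hat\pi)_+ . \tag{11}
$$

*Proof.* For $j\le J+1$, let $u_j$ be the mean of $\sqrt{\hat\pi}\,\mathbf 1\{\hat\pi>F_{j-1}\}$ with $F_{j-1}$ held fixed. Jensen's inequality and the monotonicity of $F_j$ give

$$
0\le u_{J+1}\le u_j\le\sqrt\pi .
$$

Thus $\|u_j\|^2\le Z$, and Proposition 5 proves (10).

We next bound the total correlation that the fits can find. Fix a point $w$ and a number $a\ge0$. The indices $j\le J$ with $F_{j-1}(w)<a$ form an initial segment. Apart from the last one, their values $\phi_j(w)^2$ sum to at most $a$. Hence

$$
\sum_{j\le J}\sqrt a\,\mathbf 1\{a>F_{j-1}\}\,|\phi_j|\le\sqrt J\,a+\sqrt{aF_J}.
$$

Average over $a$ with the law of $\hat\pi(w)$, and integrate over $w$. Using (10), we obtain

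$$
\sum_{j\le J}\mathbb E\langle u_j,\phi_j\rangle\le\sqrt J\,Z+\sqrt{Z\,\mathbb E\|F_J\|_1}\le\sqrt J\,(2Z+\tau S/2).
$$

Proposition 5 now gives

$$
\frac1J\sum_{j\le J}\mathbb E\|u_j\|_{(r)}^2\le\frac{4Z}{\sqrt J}+3\tau S. \tag{12}
$$

On the other hand, uncovered mass correlates with every good envelope. Put $e=\langle\sqrt\pi,u_{J+1}\rangle/Z$. Since $\psi\ge\sqrt p-(\sqrt p-\psi)_+$,

$$
\langle u_j,\psi\rangle\ge\sqrt Z\,\Big(e-\int\sqrt p\,(\sqrt p-\psi)_+\Big).
$$

Optimizing over the envelopes in Definition 1 yields $M\|u_j\|_{(r)}^2\ge Z\,(e-\delta(p;r,M))_+^2$. By (12), $\mathbb Ee$ is at most the sum of the first two terms on the right of (11).

Finally, wherever $\pi^\circ>2F_J$, every $a\ge0$ satisfies

$$
\pi^\circ\le\sqrt{\pi a}\ \mathbf 1\{a>F_J\}+2(\pi^\circ-a)_+ .
$$

Indeed, if $a\le F_J$, the second term suffices. Otherwise, use $\sqrt{\pi a}\ge\min(\pi^\circ,a)$. Averaging over $a$ and integrating proves (11). ∎

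### 4.3 Total error and complexity

Given $r,M,B\ge1$ and $\varepsilon\in(0,1)$, choose

$$
\eta=\frac\varepsilon{2T},\qquad J=\Big\lceil\frac{25M^2}{\eta^4}\Big\rceil,\qquad L=4J,
$$

$$
\tau=\frac1{3BL\sqrt J},\qquad R=\Big\lceil\frac{3rn^2}\tau\Big\rceil,\qquad N=\Big\lceil\frac{8(T+1)^{3/2}L}\eta\Big\rceil. \tag{13}
$$

Let $\hat P_t$ be the law, given $\mathcal F_t$, of the path returned at step $t$.

**Theorem 7.** *Under Assumption 1, Algorithm 3 with the parameters (13) has worst-case cost polynomial in $n,\ell,r,M,B,T$ and $1/\varepsilon$. For every $t\le T$,*

$$
\mathbb E\,d_{\rm TV}(\hat P_t,P_t)\le\sum_{s\le t}\mathbb E\,\delta(p_s;r,M)+\beta(B)+\varepsilon. \tag{14}
$$

*The relative evidence error $\mathbb E|\hat Z_t/Z_t-1|$ is at most twice the right side. Expectations are over the algorithm and over data drawn from the model, with the parameter drawn from its prior.*

*Proof.* Each step runs Algorithm 1 at most $2JnN_0+1$ times. Each run draws $O(N^4)$ candidates from sums of $J$ squared TTs of rank $R$. The remaining linear algebra has polynomial size. This proves the cost bound.

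*Mass of the guides.* On $D_t$, we have $S/Z_t\le B\|G_{t-1}\|_1/Z_{t-1}$. By (9), (10) and induction,

$$
\mathbb E\big[\mathbf 1_{D_t}\|G_t\|_1/Z_t\big]\le2J(1+\tau BL)\le L .
$$

Since $D_t\subseteq D_j\in\mathcal F_j$ for $j\le t$, Lemma 3 gives

$$
c\,\mathbb E\big[\mathbf 1_{D_t}\|H_t\|_1/Z_t\big]\le c(T+1)L\le\eta/4. \tag{15}
$$

*Loss in one step.* By (7),

$$
\|\lambda_t\|_1\le\int\pi^\circ_t\mathbf 1\{\pi^\circ_t>G_t\}+\frac1N\|K_t\bar G_{t-1}\|_1 .
$$

Apply (11) and (9), conditionally on $\mathcal F_{t-1}$ and $Y_t$. Then use $K_t\bar G_{t-1}\le K_tH_{t-1}\le H_t$, the bound $1/N\le c$, Jensen's inequality and (15). The result is

$$
\mathbb E\Big[\mathbf 1_{D_t}\frac{\|\lambda_t\|_1}{Z_t}\Big]
\le\mathbb E\,\delta(p_t;r,M)+\sqrt{M\Big(\frac4{\sqrt J}+3\tau BL\Big)}+\frac{3\eta}4
\le\mathbb E\,\delta(p_t;r,M)+\frac{7\eta}4 .
$$

*Accumulation.* By (8) and Lemma 3,

$$
\mathbb E\big[\mathbf 1_{D_t}(1-Z'_t/Z_t)\big]\le\sum_{s\le t}\mathbb E\,\delta(p_s;r,M)+\frac{7T\eta}4 .
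$$

For step (c), Proposition 4 gives $\mathbb E[(Z'_t-\hat Z_t)_+\mid\mathcal F_t]\le c\|H_t\|_1$. We combine these bounds with (15) and $\mathbb P(D_t^c)\le\beta(B)$. It follows that $\mathbb E(1-\hat Z_t/Z_t)_+$ is at most the right side of (14).

*Sampling.* Let $\hat\gamma$ put mass $\|G_t\|_1/N^2$ on each line returned in step (c). Its total mass is $\hat Z_t$, and $\mathbb E[\hat\gamma\mid\mathcal F_t]\le Z_tP_t$ by Proposition 4. Given the lines, the selected path lies in a set $A$ with probability at most

$$
\hat\gamma(A)/Z_t+(1-\hat Z_t/Z_t)_+ .
$$

This also holds when there is no line. Hence $\hat P_t(A)-P_t(A)\le\mathbb E[(1-\hat Z_t/Z_t)_+\mid\mathcal F_t]$ for every $A$, which proves (14). The evidence bound follows from $\mathbb E[\hat Z_t\mid\mathcal F_t]\le Z_t$. ∎

**Corollary 8.** *Let $e_t(r)=\inf_{\phi\in\mathcal T_r}\|\sqrt{p_t}-\phi\|$. With $M=4$, the expected total variation error is at most*

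$$
\sum_{s\le t}\mathbb E\,e_s(r)^2+\beta(B)+\varepsilon .
$$

*Proof.* Combine Theorem 7 with Proposition 2. ∎

The best approximation errors of the exact posteriors thus enter squared, and without amplification.

## 5 Applications and limits

### 5.1 Individual-based models

We now verify the envelope condition from the model alone.

**Assumption 2.** The parameter set $\Theta$, the individual state set $\mathcal S$ and the observation set $\mathcal O$ are finite, with $|\mathcal S|\ge2$. There are $m$ individuals and periods $k=0,\dots,T_0$. Given $\theta$, the following hold, and all functions may depend on $\theta$.

1. The coordinates of $X_0$ are independent. Given $X_{k-1}=x$, the coordinates of $X_k$ are independent with laws $f_i(\cdot\mid x_i,a_i(x))$, where $a_i(x)=m^{-1}\sum_jc_{ij}(x_j)$ and $|c_{ij}|\le1$.
2. Each probability $f_i(x'_i\mid x_i,a)$ is at least $\sigma>0$ and is $\Lambda$-Lipschitz in $a\in\mathbb R$.
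3. The observations $Y_{k,i}\sim g_i(\cdot\mid X_{k,i})$ are conditionally independent. Every function of $X_{k,i}$ bounded by one has an unbiased estimator that is a function of $Y_{k,i}$ bounded by $\gamma$.

For a binary test, the third condition holds with some $\gamma$ whenever sensitivity and specificity do not sum to one. The coupling $\Lambda$ need not be small, so the population dynamics may be unstable.

**Theorem 9.** *Fix $\sigma,\Lambda,\gamma$. Under Assumption 2, Algorithm 3 samples the posterior of $(\theta,X_{0:T_0})$ with expected total variation error at most $\varepsilon$, and estimates the evidence with expected relative error at most $2\varepsilon$. Its cost is polynomial in $m,T_0,|\Theta|,|\mathcal O|$ and $1/\varepsilon$.*

*Proof.* Split each period into one transition step and $m$ observation steps, so that $T=(m+1)(T_0+1)$. Use indicator bases. Place $\theta$ first, and interleave the old and new states by individual. Fix $\epsilon_0\in(0,1/2)$ and, for now, condition on $\theta$.

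Let $\hat a_i$ be the unbiased estimator of $a_i(X_{k-1})$ formed term by term from $Y_{k-1}$. Define the product kernel

$$
\tilde f(x'\mid x)=\prod_if_i(x'_i\mid x_i,\hat a_i).
$$

Let $Q$ denote the filter computed with these kernels and the true initial law. It is a product measure after every step. Write $Q^-$ for its forecast.

Given $X_{k-1}$, Hoeffding's lemma shows that $\hat a_i-a_i$ is sub-Gaussian with variance proxy $\gamma^2/m$. Hence $\mathbb E\exp\{m(\hat a_i-a_i)^2/(4\gamma^2)\}\le\sqrt2$. By Jensen's inequality over $i$ and Markov's inequality,

$$
\sum_i(\hat a_i-a_i)^2\le8\gamma^2\log(1/\epsilon_0)
$$

except with probability $\epsilon_0$. Since $|\mathcal S|\le1/\sigma$, the true kernel $f$ satisfies

$$
\sum_{x'}\frac{f(x'\mid x)^2}{\tilde f(x'\mid x)}\le\exp\Big\{\frac{\Lambda^2}{\sigma^2}\sum_i(\hat a_i-a_i)^2\Big\}.
$$

Put $\kappa=1+8(\Lambda\gamma/\sigma)^2$ and $\omega=(2\kappa+2)/\vartheta$, where $\vartheta=\vartheta(\sigma)$ is given by Lemma 12 in the appendix. In each period, we declare a failure in any of three cases. The first two apply only for $k\ge1$.

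- **(F1)** $f(X_k\mid X_{k-1})>\epsilon_0^{-\kappa}\tilde f(X_k\mid X_{k-1})$. By the last two displays and Markov's inequality, this has probability at most $2\epsilon_0$.
- **(F2)** $\nu(X_k)>\epsilon_0^{-\omega}Q^-(X_k)$. Here $\nu$ is the true forecast of $X_k$, restricted without renormalization to no failure up to and including (F1).
- **(F3)** For some $j$, the predictive probability of $Y_{k,1},\dots,Y_{k,j}$ under $Q^-$ exceeds the true one by a factor of more than $1/\epsilon_0$. The ratio is a nonnegative supermartingale in $j$, so this has probability at most $\epsilon_0$.

At each step, let $p'$ be the true posterior restricted to no failure so far. By (F2), the restricted forecast is at most $\epsilon_0^{-\omega}Q^-$, and this is trivially true in period zero. By (F3), we have $p'\le\epsilon_0^{-\omega-1}Q$ after each observation. By (F1), the next transition step satisfies

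$$
p'(x,x')\le\epsilon_0^{-\omega-1-\kappa}Q(x)\tilde f(x'\mid x). \tag{16}
$$

It remains to bound the probability of (F2). With $p'$ the restricted filter of the previous period, we have $\nu\le\epsilon_0^{-\kappa}p'\tilde f$. Lemma 12 gives

$$
\sum_{x'}\frac{\nu(x')^2}{Q^-(x')}\le\epsilon_0^{-2\kappa-(1-\vartheta)(\omega+1)}.
$$

The probability that (F2) is the first failure is at most $\epsilon_0^{\omega}$ times this quantity. By the choice of $\omega$, it is at most $\epsilon_0$. The total failure probability is therefore at most $4(T_0+1)\epsilon_0$.

At every step, these bounds give a TT $\psi_\theta\ge\sqrt{p'}$ of rank at most $|\mathcal S|$ and squared norm at most $M=\epsilon_0^{-\omega-1-\kappa}$. Since $\sqrt p\,(\sqrt p-\psi_\theta)_+\le p-p'$, its defect is at most the posterior probability of failure.

Now remove the conditioning on $\theta$, and set $\psi(\theta,\cdot)=\sqrt{p(\theta\mid\text{data})}\,\psi_\theta$. This TT has rank at most $r=|\Theta||\mathcal S|$ and squared norm at most $M$. Thus

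$$
\mathbb E\,\delta(p_t;r,M)\le4(T_0+1)\epsilon_0 .
$$

Take $\epsilon_0=\varepsilon/(12T(T_0+1))$ and $B=3T|\mathcal O|/\varepsilon$, and apply Theorem 7 with tolerance $\varepsilon/3$. ∎

The degree of the polynomial depends on $\sigma,\Lambda,\gamma$. Given $\theta$, the envelopes in this proof are explicit, although Algorithm 3 is not told them.

### 5.2 Comparison with recursive truncation

Consider an idealized form of Algorithm 2 of Zhao and Cui (2024). At each step it takes a best $L^2$ approximation of rank $R$ to the square root of the propagated density. It may use any coordinate order and any uniform defensive term.

**Proposition 10.** *There are models with $d$ steps and $n=O(d)$ binary coordinates such that $\delta(p_t;1,4)=0$ for all $t$ and $\beta(2)=0$, but the idealized recursion has total variation error $1-O((3/4)^d)$ in the final parameter posterior for every $1\le R<2^{6d}$.*

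*Proof.* Use uniform reference probabilities, and let $k=12d$. A random sign matrix of order $2^k$ has norm at most $C2^{k/2}$ except with probability $2\exp(-2^k)$, where $C$ is absolute (Vershynin, 2018, Theorem 4.4.5). A union bound gives a sign function of $2k$ bits whose operator norm across every balanced partition is at most $C2^{-k/2}$. Multiply it by one further sign coordinate to obtain a function $\chi$ with mean zero.

Let $\theta\in\{\pm1\}^d$ and $x_0$ be independent and uniform. Draw $x_t$ with density $1+\theta_t\chi(x_t)$, and observe $Y_t=\chi(x_{t-1})$. Each observation is conditionally uniform given the earlier ones, so $\beta(2)=0$. The exact posterior is

$$
p_t=(1+\theta_t\chi(x_t))\,(1+y_t\chi(x_{t-1}))\prod_{i<t}(1+\theta_iy_{i+1}).
$$

This is at most four times a product density, so its defect vanishes. At time $d$, only two values of $\theta$ remain possible.

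Best approximation commutes with scaling. We can therefore write the idealized recursion as follows. Let $\hat p_0=1$ and

$$
s_t=\tfrac12(1+\theta_t\chi(x_t))(1+y_t\chi(x_{t-1})).
$$

Let $\phi_t$ be a best rank-$R$ approximation of $s_t\sqrt{\hat p_{t-1}}$, and let

$$
\hat p_t=\int\frac{4\phi_t^2+\tau_t}{1+\tau_t}\,\mathrm dx_{t-1},\qquad\tau_t\ge0 .
$$

Put $e_t=\|2\phi_t-1\|$ and $e_0=0$. Then $\|\sqrt{\hat p_t}-1\|\le e_t$, and hence $\|s_t\sqrt{\hat p_{t-1}}-s_t\|\le\sqrt2\,e_{t-1}$.

The function $\phi_t-\frac12$ has rank at most $R+1$. Each of the three terms of $2s_t-1$ has operator norm at most $C2^{-k/2}$ across some cut. Comparing $\phi_t$ with the constant $\frac12$ and applying (3), we get

$$
\|\phi_t-\tfrac12\|^2\le2\big\langle s_t\sqrt{\hat p_{t-1}}-\tfrac12,\ \phi_t-\tfrac12\big\rangle
\le\big(2\sqrt2\,e_{t-1}+3C\,8^{-d}\big)\|\phi_t-\tfrac12\| .
$$

Thus $e_t\le6(e_{t-1}+C8^{-d})$, and $e_d=O((3/4)^d)$. The computed law of $\theta$ is within $O((3/4)^d)$ of the uniform prior. ∎

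Importance reweighting cannot repair this failure at polynomial cost, because a proposed parameter has nonzero weight with exponentially small probability. Algorithm 3 solves the same models in time polynomial in $d$ and $1/\varepsilon$.

### 5.3 Lower bounds

**Proposition 11.** *Consider algorithms that access the model only as in Assumption 1.*

1. *Expected total variation error $1/2$ can require $\Omega(r^2)$, $\Omega(M)$ or $\Omega(B)$ evaluations. In each case, the other two parameters are at most two, $n$ and $T$ are at most logarithmic, and all defects and $\beta(B)$ vanish.*
2. *Error $1/4$ for every data sequence can require $\Omega(2^n)$ evaluations, even if $T=n$, $\delta(p_t;2,1)=0$ and $Z_t\ge Z_{t-1}/3$ for all data.*

*Proof.* Let $\theta$ be uniform on $\{0,1\}^n$ with $n$ even.

For the first claim, observe $\Phi(\theta)$, where $\Phi$ is an unknown uniformly random permutation. Each evaluation reveals at most one value of $\Phi$. With $k$ evaluations, an algorithm outputs $\theta$ with probability at most $(k+1)2^{-n}$. If all bits are observed at once, we may take $(r,M,B)=(1,1,2^n)$. If they are observed one at a time, we may take $(1,2^n,2)$ or $(2^{n/2},1,2)$.

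For the second claim, hide a uniformly random point $\theta^*$. Let the $Y_t$ be conditionally independent Bernoulli variables, with mean $2/3$ if $\theta=\theta^*$ and $1/3$ otherwise. Every $\sqrt{p_t}$ is a constant plus a multiple of a point indicator, so it has rank at most two. After $n$ consecutive ones, $\theta^*$ has posterior probability above $1/2$. An algorithm with $k$ evaluations outputs it with probability at most $(k+1)2^{-n}$. ∎

## 6 Conclusion and further extensions

We have shown that unknown low-rank envelopes suffice for polynomial-time learning of states, parameters and paths. Accurate low rank is a special case.

The result is a complexity theorem. The exponents in (13) are large, and we have not tested the algorithm numerically. It keeps all guides and observations, and its cost per step grows polynomially with the horizon. The guarantee is an average over data, which Proposition 11 shows cannot be replaced by a guarantee for all data. If the true data law has density at most $A$ relative to the model's marginal law, the bounds hold with an extra factor $A$.

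Definition 1 requires the TT to lie above the nonnegative square root. We do not know whether the theorem remains true when a low-rank TT dominates the density itself. That extension would also cover envelopes with hidden variables and squares of sign-changing TTs.

## Appendix A. Contraction under product kernels

**Lemma 12.** *For every $\sigma\in(0,1)$ there is $\vartheta\in(0,1)$ with the following property. Let $Q$ be a product probability on $\mathcal S^m$, and let $\tilde f$ be a product of Markov kernels whose entries are at least $\sigma$. If $p'$ is a subprobability with $p'\le AQ$, then*

$$
\sum_{x'}\frac{(p'\tilde f)(x')^2}{(Q\tilde f)(x')}\le A^{1-\vartheta}.
$$

*Proof.* We use the standard argument that a spectral gap and a bounded kernel imply hypercontractivity. For one coordinate, define $\mathsf T_ia=((aQ_i)\tilde f_i)/(Q_i\tilde f_i)$. Measure inputs under $Q_i$ and outputs under $Q_i\tilde f_i$. This operator preserves means and constants, and its kernel with respect to $Q_i$ lies in $[\sigma,1/\sigma]$.

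Let $\mathsf E$ denote the mean. Then $(\mathsf T_i-\sigma\mathsf E)/(1-\sigma)$ is again a Markov operator that preserves means. Hence

$$
\|\mathsf T_i-\mathsf E\|_{2\to2}\le1-\sigma,\qquad\|\mathsf T_i-\mathsf E\|_{1\to2}\le1/\sigma .
$$

Put $s=2/(1+\vartheta)$. The Riesz–Thorin theorem gives

$$
\|\mathsf T_i-\mathsf E\|_{s\to2}\le(1-\sigma)^{1-\vartheta}\sigma^{-\vartheta}\le\sqrt{s-1},
$$

where the last inequality holds for small $\vartheta$ depending only on $\sigma$.

Ricard and Xu (2016) prove that $(\mathsf Ea)^2+(s-1)\|a-\mathsf Ea\|_s^2\le\|a\|_s^2$ for $1<s\le2$. It follows that

$$
\|\mathsf T_ia\|_2^2=(\mathsf Ea)^2+\|(\mathsf T_i-\mathsf E)(a-\mathsf Ea)\|_2^2\le\|a\|_s^2 .
$$

Since $s\le2$, Minkowski's inequality extends this bound to $\bigotimes_i\mathsf T_i$. Apply it to $a=p'/Q$. Since $0\le a\le A$ and $\mathsf Ea\le1$, we have $\|a\|_s^2\le A^{2(s-1)/s}=A^{1-\vartheta}$. ∎
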